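# Characterizing and Learning Binary Code Box Embeddings via Sparse Nonnegative Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary code box embeddings were designed for directed graphs that are partly transitive and partly cyclic. They represent every graph in high enough dimension, but this tells us neither which graphs they favor nor whether a good embedding can be found. We study both questions for per-vertex codes under the cross-entropy loss. We assume that the intersection temperature is at most the volume temperature, which includes hard boxes.

We prove that, to any fixed accuracy in edge probability, a $d$-dimensional model on $n$ vertices can be replaced by nonnegative vectors with $d\,\mathrm{polylog}(nd)$ nonzero entries, whatever the size or precision of its parameters. A converse holds when sources and targets have separate parameters. For that variant, this determines the dimension needed to fit each directed graph, up to polylogarithmic factors.

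We then give a polynomial-time algorithm that matches the loss of the best $d$-dimensional model, to any fixed accuracy, from $nd^2\,\mathrm{polylog}(nd)$ samples of an arbitrary distribution. It outputs a higher-dimensional binary code box model with one scalar offset. Without the time limit, $nd\,\mathrm{polylog}(nd)$ samples suffice, but under the planted clique hypothesis the exponent 2 is optimal in polynomial time. For two *global* codes, a noisy XOR hypothesis rules out efficient learning to accuracy $\varepsilon$ from $n\,\mathrm{poly}(d,\log n,1/\varepsilon)$ samples.

## 1 Introduction

Taxonomies, citation graphs and trust networks are usually observed only in part, and embeddings are used to predict what is missing. Box embeddings [24, 10] score an edge by how much of one box lies inside another, which suits hierarchies. Zhang, Boratko, Musco and McCallum [26] showed that boxes cannot model a chordless directed cycle of length greater than two. They repaired this with binary codes that switch dimensions off, either per vertex (VBC-Box) or through a few global masks (GBC-Box). They proved that both variants model every directed graph, and studied inductive bias and trainability experimentally.

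Most existing theory concerns thresholds: a graph counts as modeled if some cutoff separates edges from non-edges. Dimension bounds of this kind are known for boxes [6, 26] and for vectors [5, 14]. Training, however, minimizes a cross-entropy loss, which a correct threshold does not make small. The objective is also nonconvex, so the existence of a good embedding gives no way to find it.

Learning guarantees are available for other classes. Suzuki et al. [23] bound the generalization error of Euclidean and hyperbolic embeddings in terms of their radius. Matrices of small max-norm can be learned by convex programming [22], and Hazan, Kale and Shalev-Shwartz [15] used a logarithmic bound for triangular matrices to compete efficiently with the best linear order. Two obstacles separate these results from binary code boxes. The max-norm of box containment grows like $\log^d n$ for fixed $d$ [18]. Moreover, a code can multiply an arbitrarily large energy by an arbitrarily small number, so the parameters cannot simply be rounded.

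We overcome both by approximating the energy of each dimension in *relative* error. Our results on per-vertex codes assume $\tau\le\nu$ for the two temperatures.

- **An equivalence.** VBC-Box in dimension $d$ is approximated by nonnegative vectors of sparsity $\tilde O(d)$, and conversely if source and target parameters are untied (Theorems 1 and 2). A rectangle covering number therefore determines, up to polylogarithmic factors, the untied dimension in which a graph is fit with vanishing loss. The same holds for the original model on DAGs of polylogarithmic depth (Corollary 3).
- **An algorithm.** With extra dimensions and one offset, the globally optimal loss can be matched to within $\varepsilon$, in polynomial time, from $\tilde O(nd^2)$ samples (Theorem 5). We know of no earlier guarantee of this kind for a box model.
- **Matching lower bounds.** The exponent 2 is optimal for efficient learning under the planted clique hypothesis (Theorem 7). It is unconditionally optimal for approximating the edge probabilities with dense vectors (Theorem 6).
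- **A separation of the two kinds of code.** With two global codes, approximation by vectors can require dimension $2^{\Omega(\sqrt d)}$. Under a noisy XOR hypothesis, the learning guarantee also fails (Theorem 8).

## 2 Background

Let $\mathcal V$ have $n\ge2$ vertices. An energy $\mathrm E(u,v)\in[0,\infty]$ assigns probability $e^{-\mathrm E(u,v)}$ to the edge $(u,v)$. Only pairs with $u\neq v$ are evaluated. Throughout, $\varepsilon\in(0,\frac12]$, and $\tilde O$ hides a factor $(\log(2nd)/\varepsilon)^C$ with $C$ an absolute constant.

### 2.1 Binary Code Boxes

Write $\mathrm{sp}_t(z)=t\log(1+e^{z/t})$ and $\mathrm{sp}_0(z)=z_+=\max(z,0)$. For a source interval $x=(x^-,x^+)$ and a target interval $y=(y^-,y^+)$, the score of [26] can be written as

$$F(x,y)=\frac{\mathrm{sp}_\nu(\ell-\Delta)}{\mathrm{sp}_\nu(\ell)},\qquad \ell=y^+-y^-,\qquad \Delta=\mathrm{sp}_\tau(y^+-x^+)+\mathrm{sp}_\tau(x^--y^-).$$

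If $\nu=0$, intervals must have positive length. The case $\tau=\nu=0$ gives *hard* boxes, with $F=|x\cap y|/|y|$. Multiplying all endpoints by a constant has the same effect as dividing both temperatures by it. Hard scores are thus limits of scores at any fixed temperatures.

A VBC-Box model gives each vertex $d$ intervals $\phi(u)_i$ and codes $c_i(u)\in[0,1]$. With $0\cdot\infty=0$, its energy is

$$\mathrm E(u,v)=\sum_{i=1}^d c_i(u)c_i(v)f_i(u,v),\qquad f_i(u,v)=-\log F(\phi(u)_i,\phi(v)_i).$$

We call this model *tied*. In the more general *untied* model, each vertex has one set of intervals and codes as a source and another as a target. The two coincide when all evaluated pairs lie in $A\times B$ for disjoint sets $A,B$. GBC-Box with $k$ codes has energy $\min_{j\le k}\sum_i B_{ij}f_i(u,v)$, where $B_{ij}\in[0,1]$.

**Standing assumption.** Except in Proposition 1, $0\le\tau\le\nu$. This covers the link prediction search range of [26], where $\tau\le0.1\le\nu$.

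### 2.2 Loss and Vector Models

The cross-entropy loss of energy $z$ is $\Lambda(z,1)=z$ on a positive example and $\Lambda(z,0)=-\log(1-e^{-z})$ on a negative one. For a distribution $\mathcal D$ on labeled pairs, $L_{\mathcal D}(\mathrm E)$ is the expected loss. Any fixed scheme for sampling and weighting negatives has this form after normalization. A model class *fits* a graph if the infimum of its total loss over all ordered pairs is zero.

An *$s$-sparse model* has energy $S(u,v)=\langle a_u,b_v\rangle$, where the vectors are nonnegative and each has at most $s$ nonzero entries. Their ambient dimension is unrestricted. This is a directed version of the affiliation model of [25], applied to non-edges.

A *vector model* of dimension $r$ is a real matrix $M$ of rank at most $r$. Its edge probabilities are $e^{-M}$ (the exponential link) or $1/(1+e^{-M})$ (the logistic link).

The *max-norm* $\gamma_2(M)$ is the minimum of $\max_{u,v}\|a_u\|_2\|b_v\|_2$ over real factorizations $M(u,v)=\langle a_u,b_v\rangle$. We use the following form of Grothendieck's inequality.

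**Fact 1** (Krivine [17]; Alon and Naor [2]). *If $\gamma_2(M)\le\Gamma$, there are random signs $\xi_u,\zeta_v$ of mean zero with $\mathbb E[\xi_u\zeta_v]=M(u,v)/(2\Gamma)$. They can be sampled in polynomial time, up to negligible numerical error.*

## 3 Representational Capacity and Limitations

### 3.1 Equivalence with Sparse Vectors

**Theorem 1.** *For every tied or untied VBC-Box energy $\mathrm E$ in dimension $d$ with $\tau\le\nu$, there is an $s$-sparse model $S$ with $s=\tilde O(d)$ such that, on all pairs,*

$$\min(\mathrm E,1/\varepsilon)-\varepsilon\ \le\ S\ \le\ \mathrm E. \tag{1}$$

*The entries of $a_u$ lie in $\{0,1\}$ and those of $b_v$ lie in $[0,1/\varepsilon]$.*

In particular, all edge probabilities are preserved to within $O(\varepsilon)$. The bound on $s$ depends only on $n$, $d$ and $\varepsilon$. The proof is in Appendix A.

For the converse, we show that one dimension with codes can test equality over an arbitrarily large alphabet.

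**Theorem 2.** *At any fixed temperatures, every $s$-sparse energy is an entrywise limit of untied VBC-Box energies in dimension $O(s\log^2 n)$.*

*Proof.* First consider the matrix $\alpha_u\beta_v\mathbf 1[p(u)=q(v)]$, with $\alpha_u,\beta_v\ge0$ and integer labels $p(u),q(v)$. Give source $u$ the interval $[0,e^{\lambda^2p(u)}]$ and the code $\alpha_uK^{p(u)}/\lambda$. Give target $v$ the interval $[0,e^{\lambda^2(q(v)+1)}]$ and the code $\beta_vK^{-q(v)}/\lambda$. For each $K$, choose $\lambda$ so large that all codes are at most 1. The hard energy is

$$\alpha_u\beta_v\,K^{p(u)-q(v)}\,\big(q(v)+1-p(u)\big)_+\ \xrightarrow{\,K\to\infty\,}\ \alpha_u\beta_v\mathbf 1[p(u)=q(v)]. \tag{2}$$

It remains to write $S$ as a sum of few such matrices. We may assume $s\le n$, since every nonnegative matrix is $n$-sparse. Assign the ambient coordinates independently and uniformly to $s$ buckets. A given support has at least $r$ elements in a given bucket with probability at most $\binom sr s^{-r}\le1/r!$. So for some $r=O(\log n)$, there is an assignment in which all $2n$ supports have at most $r$ elements in every bucket.

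For each bucket and each $(j,j')\in[r]^2$, let $p(u)$ and $\alpha_u$ be the index and value of the $j$th nonzero entry of $a_u$ in that bucket. Set $\alpha_u=0$ if there is none. Define $q(v),\beta_v$ from the $j'$th nonzero entry of $b_v$ in the same way. The resulting $sr^2$ matrices sum to $S$. □

### 3.2 Which Graphs Are Fit

A *rectangle* is a set $A\times B\subseteq\mathcal V^2$. A family of rectangles is *$t$-local* if each row and each column meets at most $t$ of them. Let $\mathrm{cov}(G)$ be the least $t$ for which some $t$-local family covers every non-edge of $G$ and no edge. This is a directed version of the bipartite degree of [13].

Let $\dim(G)$ and $\dim^*(G)$ be the least dimensions in which tied and untied VBC-Box, respectively, fit $G$. An *oriented $\chi$-coloring* partitions $\mathcal V$ into $\chi$ independent sets so that all edges between any two of them point the same way. A DAG whose paths have at most $\chi$ vertices has one: color each vertex by the length of the longest path ending there.

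**Corollary 3.** *There is an absolute constant $C$ such that every directed graph $G$ with at least one non-edge satisfies*

$$\frac{\mathrm{cov}(G)}{\log^C(2n)}\ \le\ \dim^*(G)\ \le\ C\,\mathrm{cov}(G)\log^2 n .$$

*Always $\dim^*(G)\le\dim(G)$. If $G$ has an oriented $\chi$-coloring, then $\dim(G)\le C\chi^2\,\mathrm{cov}(G)\log^2n$.*

*Proof.* Since $\mathrm{cov}(G)\le n$, for the lower bound we may assume $d=\dim^*(G)\le n$. Let $s$ be the bound in Theorem 1 for $\varepsilon=\frac12$. Choose a model with $\mathrm E<1/s$ on edges and $\mathrm E\ge2$ on non-edges, and take its sparse approximation $S$. For each coordinate $j$, form the rectangle

$$\{u:a_u(j)=1\}\times\{v:b_v(j)\ge1/s\}.$$

This family is $s$-local. It covers no edge, because $S\le\mathrm E$. On a non-edge, $S\ge\frac32$ is a sum of at most $s$ nonzero terms, so some rectangle covers it.

For the upper bound, let $S$ be $w$ times the number of rectangles of an optimal cover that contain the pair. Apply Theorem 2 and let $w\to\infty$.

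For the tied bound, treat each two color classes separately, naming them $A,B$ so that no edge goes from $B$ to $A$. Take a copy of the untied model. Give $A$ its source parameters, $B$ its target parameters, and all other vertices code 0. This fits $A\times B$, and every other pair that receives energy is a non-edge. One more dimension, with intervals $[0,e^w]$ on $A$ and $[0,1]$ on $B$, gives energy $w$ to $B\times A$. Finally, one dimension per class, with pairwise disjoint intervals, handles the pairs inside that class. In these extra dimensions, the vertices involved have code 1 and all others have code 0. □

### 3.3 Limitation on Transitive Graphs

Corollary 3 describes the bias of the model: each vertex should take part in few shared reasons for missing edges. Transitivity does not guarantee this, even when vectors succeed. Our example is the integer inner product relation of [8].

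**Corollary 4.** *For every $\delta>0$, there are arbitrarily large transitive DAGs that logistic vector models fit in dimension $O_\delta(1)$, but that have $\dim^*(G)\ge n^{1/2-\delta}$.*

*Proof.* Fix an even $r>2/\delta$. Let $A,B$ be copies of $\{-q,\dots,q\}^r$, each of size $N$. Put an edge from $x\in A$ to $y\in B$ when $\langle x,y\rangle\ne0$, and no other edges. The graph has no two-edge path, so it is transitive. The matrix equal to $\langle x,y\rangle^2-\frac12$ on $A\times B$ and to $-\frac12$ elsewhere has rank at most $r^2+1$, and its large multiples fit $G$.

A random inner product is a sum of two independent, identically distributed symmetric variables, each taking at most $rq^2+1$ values. Hence at least $N^2/(rq^2+1)$ pairs are orthogonal. A subspace of dimension $j$ contains at most $(2q+1)^j$ grid points, so a rectangle $A'\times B'$ of orthogonal pairs has $|A'||B'|\le N$. Summing over a $t$-local cover restricted to $A\times B$ gives

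$$\frac{N^2}{rq^2+1}\le\sum|A'||B'|\le\sqrt N\sum\frac{|A'|+|B'|}2\le tN^{3/2}.$$

Thus $\mathrm{cov}(G)=\Omega_r(n^{1/2-2/r})$. Apply Corollary 3. □

## 4 Method

### 4.1 Motivation

The loss is not convex in the box parameters, but it is convex in the energy. Theorem 1 places every VBC-Box energy, after truncation, near a max-norm ball of radius $\tilde O(d)$. We optimize over that ball, following [22, 15], and then convert the solution back to boxes.

**Lemma 1.** *If $\gamma_2(M)\le\Gamma$ with $\Gamma\ge1$, one can find in expected polynomial time a tied hard VBC-Box energy $\mathrm E'$, with codes in $\{0,1\}$ and dimension $D=O(\Gamma^2\varepsilon^{-2}\log n)$, such that $|\mathrm E'-2\Gamma-M|\le\varepsilon$ on all pairs $u\ne v$. The matrix $\mathrm E'$ has rank at most $D$.*

*Proof.* Generate the dimensions independently. For each, draw signs from Fact 1 and an independent uniform subset $U\subseteq\mathcal V$. Let

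$$A=\{u\in U:\xi_u=1\},\qquad B=\{v\notin U:\zeta_v=1\},\qquad w=32\Gamma/D.$$

Give $A$ the interval $[0,1]$ and $B$ the interval $[0,e^w]$. Give both sets code 1, and all other vertices code 0. This dimension has energy $w\mathbf 1[u\in A,\,v\in B]$. For $u\ne v$, its mean is

$$\frac w{16}\Big(1+\frac{M(u,v)}{2\Gamma}\Big)=\frac{2\Gamma+M(u,v)}D.$$

By Hoeffding's inequality and a union bound, the required estimate holds on all pairs with probability at least $\frac12$. Check it, and resample if it fails. □

### 4.2 Definition

Given $n,d,\varepsilon$ and a labeled sample, the algorithm proceeds as follows.

1. Let $s$ be the bound in Theorem 1 and set $\Gamma=s/\varepsilon+1$.
2. Find $\widehat M$ minimizing the empirical loss, to within $\varepsilon$, over $\mathcal K=\{M:\gamma_2(M)\le\Gamma,\ M\ge\varepsilon\text{ entrywise}\}$.
3. Apply Lemma 1 to $\widehat M$. Output $\mathrm E'$ and the offset $T=2\Gamma-\varepsilon$, and predict with the energy $\mathrm E'-T$.

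The condition $\gamma_2(M)\le\Gamma$ says that $M$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $\Gamma$. Step 2 therefore minimizes a Lipschitz convex function under semidefinite constraints, which takes polynomial time.

### 4.3 Learning

Let $\mathrm{OPT}_d$ be the infimum of $L_{\mathcal D}$ over all tied or untied VBC-Box models of dimension $d$ with $\tau\le\nu$.

**Theorem 5.** *For every distribution $\mathcal D$, the algorithm, run with accuracy $\varepsilon/5$ on $\tilde O(nd^2)$ independent samples, takes expected time $\mathrm{poly}(n,d,1/\varepsilon)$. It outputs a model of dimension $\tilde O(d^2)$ such that $\mathrm E'-T>0$ on all pairs $u\neq v$ and*

$$\mathbb E\,L_{\mathcal D}(\mathrm E'-T)\le\mathrm{OPT}_d+\varepsilon .$$

*Without a time limit, $\tilde O(nd)$ samples suffice to output an energy with this expected loss.*

*Proof.* We analyze accuracy $\varepsilon$ and obtain excess loss $5\varepsilon$. Fix a competing energy $\mathrm E$, take $S$ from Theorem 1, and put $M^*=S+\varepsilon$. Since $\|a_u\|_2\le\sqrt s$ and $\|b_v\|_2\le\sqrt s/\varepsilon$, we have $M^*\in\mathcal K$. By (1),

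$$\min(\mathrm E,1/\varepsilon)\le M^*\le\mathrm E+\varepsilon. \tag{3}$$

As $\Lambda(1/\varepsilon,0)\le\varepsilon$, it follows that $L_{\mathcal D}(M^*)\le L_{\mathcal D}(\mathrm E)+\varepsilon$.

On $[\varepsilon,\infty)$, both losses are $(1/\varepsilon)$-Lipschitz. By Fact 1, $\mathcal K$ lies in $2\Gamma$ times the convex hull of at most $4^n$ sign matrices. Let $\widehat L$ be the empirical loss on $m$ samples. Symmetrization, contraction and Massart's lemma [20, Chapter 26] give

$$\mathbb E\sup_{M\in\mathcal K}\big(L_{\mathcal D}(M)-\widehat L(M)\big)\le\frac2\varepsilon\cdot2\Gamma\sqrt{\frac{2\log4^n}m}\le\frac{7\Gamma}\varepsilon\sqrt{\frac nm}.$$

For $m\ge49n\Gamma^2/\varepsilon^4$, we obtain $\mathbb E\,L_{\mathcal D}(\widehat M)\le L_{\mathcal D}(\mathrm E)+3\varepsilon$. Finally, $\widehat M\le\mathrm E'-T\le\widehat M+2\varepsilon$, so Step 3 adds at most $2\varepsilon$.

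For the last claim, round the entries of each $b_v$ up to multiples of $\varepsilon/s$ and use the energy $\min(S+\varepsilon,1/\varepsilon)$. Its loss exceeds that of $\mathrm E$ by at most $2\varepsilon$. At most $ns$ ambient coordinates are needed, so there are $\exp(O(ns\log(ns/\varepsilon)))$ such energies. Their losses lie in $[0,1/\varepsilon]$. By Hoeffding's inequality, empirical minimization over this finite class needs $\tilde O(nd)$ samples. □

Taking $\mathcal D$ to be the training distribution of a given graph turns Theorem 5 into a guarantee against the global optimum of the training objective.

### 4.4 Limitations

The algorithm is not gradient descent, and it uses an offset that the original model lacks. We have not optimized the exponent hidden in $\tilde O$, so the bounds are asymptotic rather than practical. Our results concern probabilities and losses. They do not bound threshold representations with vanishing margin, and they do not cover per-vertex temperatures.

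The temperature assumption cannot simply be dropped, as we show in Appendix B.

**Proposition 1.** *For $\tau=1$ and $\nu=0$, there are one-dimensional VBC-Box models for which the conclusion of Theorem 1 with $\varepsilon=\frac12$ requires $s=\Omega(n^{1/3})$.*

## 5 Lower Bounds

### 5.1 Dense Vectors

Below, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 6.** *The edge probabilities of a $d$-dimensional VBC-Box model with $\tau\le\nu$ are approximated entrywise within $\varepsilon$ by a vector model with exponential link and dimension $\tilde O(d^2)$. For infinitely many $d$, some tied model on $O(d^2)$ vertices requires vector dimension $\Omega(d^2)$ for error $\varepsilon_0$, with either link.*

*Proof.* Apply Lemma 1 to $M^*$ from (3). Then $\mathrm E'-T$ has rank $\tilde O(d^2)$ and lies between $\min(\mathrm E,1/\varepsilon)$ and $\mathrm E+3\varepsilon$ off the diagonal. Rescaling $\varepsilon$ proves the upper bound.

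For the lower bound, let $q$ be an odd prime, $k=(q+1)/2$ and $\mathcal V=\mathbb F_q^2$. Let $N(u,v)$ count the slopes $i\in\{1,\dots,k\}$ with $u_2-iu_1=v_2-iv_1$. Let $\Pi_i$ average over lines of slope $i$, and let $\Pi$ average over the plane. The matrices $\Pi_i-\Pi$ are mutually orthogonal projections, so

$$Z=N-k/q=q\sum_i(\Pi_i-\Pi)$$

has spectral norm $q$.

Let $A=\{u:u_1\in\{1,\dots,k\}\}$ and $B=\mathcal V\setminus A$. On $A\times B$ we have $N\in\{0,1\}$ and $\frac13\le|Z|\le\frac23$. By (2), a tied model of dimension $d=k+1$ approximates the energy $1+N$ there arbitrarily well.

Suppose a vector model of dimension $r$ has error $\varepsilon_0$. Both links have continuous inverses, so an affine function of its matrix gives an $A\times B$ matrix $M$ of rank at most $r+1$ with $|M-Z|\le\frac16$. Then

$$\frac{|A||B|}{18}\le\sum_{A\times B}M(u,v)Z(u,v)\le q\sqrt{r+1}\,\|M\|_F\le q\sqrt{(r+1)|A||B|}.$$

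Since $|A||B|=k(k-1)q^2$, we get $r+1\ge k(k-1)/324$. □

### 5.2 Samples Needed in Polynomial Time

**Planted clique hypothesis.** Fix $\gamma\in(0,\frac12)$, and let $K$ contain each vertex independently with probability $n^{-1/2-\gamma}$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(n,\frac12)$ from $G(n,\frac12)$ with a clique added on $K$.

**Theorem 7.** *Assume the planted clique hypothesis. For every $\delta\in(0,1)$, there is a constant $\varepsilon>0$ such that no polynomial-time algorithm attains expected loss at most $\mathrm{OPT}_d+\varepsilon$ on all distributions from $nd^{2-\delta}\,\mathrm{polylog}(n)$ samples. This holds already for $d=\lceil n^{1/2+\delta/16}\rceil$, with tied hard models as competitors, and for algorithms that may output any table of probabilities.*

The proof is in Appendix C. It hides the unknown clique among about $d^2$ cliques of our own, all of which Theorem 2 packs into $d$ dimensions. Planted clique lower bounds were known for online local learning [3] and for link prediction with covariates [4]. A similar quadratic gap is conjectured for block models; see [16].

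### 5.3 Global Codes

We use a standard type of assumption on sparse parities; compare [1, 9].

**Noisy XOR hypothesis.** For every integer $a$, there is an integer $t$ for which the following holds as $r\to\infty$. Draw a uniform secret $z\in\{0,1\}^r$ and $r^a$ independent uniform $t$-subsets $Q\subseteq[r]$. Independently label each $Q$ with 1, with probability $0.9$ if $\sum_{i\in Q}z_i$ is even and $0.1$ otherwise. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing these labeled sets from uniformly labeled ones.

**Theorem 8.** *Consider hard GBC-Box with two codes.*

*(a) Some $d$-dimensional models on $2^{d-1}$ vertices require vector dimension $2^{\Omega(\sqrt d)}$ for entrywise error $\varepsilon_0$ in probability, with either link.*

*(b) Assume the noisy XOR hypothesis. For no constant $c$ does a $\mathrm{poly}(n,d,1/\varepsilon)$-time algorithm come within $\varepsilon$ of the best $d$-dimensional model in expected loss, on all distributions, from $n(d\log n/\varepsilon)^c$ samples.*

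The proof is in Appendix D.

## 6 Conclusion

When $\tau\le\nu$, per-vertex binary code boxes are approximated by sparse nonnegative vectors, and with untied parameters the two classes agree up to polylogarithmic factors. This identifies their inductive bias and yields an efficient learner whose dependence on dimension is optimal under the planted clique hypothesis. Two global codes already escape these guarantees. We leave open the tied dimension of graphs without a small oriented coloring, and whether gradient descent can achieve the guarantee of Theorem 5.

## A Sparse Approximation of VBC-Box

Let $X$ be a matrix with finite positive entries, indexed by a rectangle in $\mathcal V^2$. Call $X$ *$C$-tame* if, for every $\varepsilon\in(0,\frac12]$, its index set has a $(\log(2n)/\varepsilon)^C$-local partition into rectangles such that on each part

$$|\log X(u,v)-p_u-q_v|\le\varepsilon \tag{4}$$

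for some reals $p_u,q_v$ depending on the part. Positive rank-one matrices are tame. We omit $C$, since each operation below produces a constant that depends only on the constants of its inputs. It suffices to establish (4) with error $O(\varepsilon)$, because $\varepsilon$ can be rescaled.

Subdividing every part of a $t$-local partition $t'$-locally gives a $tt'$-local partition. In particular, locality multiplies under common refinement.

The first lemma is the familiar dyadic decomposition of a triangular matrix; compare [15]. The later ones borrow from numerical analysis the principle that formulas without cancellation preserve relative accuracy [11].

**Lemma 2.** *For reals $p_u,q_v,\theta$, every rectangle has a $\lceil\log_22n\rceil$-local partition on each part of which $p_u+q_v>\theta$ holds always or never.*

*Proof.* Sort the numbers $p_u$ and $\theta-q_v$ together, putting rows first in ties, and place them at the leaves of a balanced binary tree. At each internal node, pair the rows below either child with the columns below the other. These rectangles partition the pairs, and the comparison is constant on each. A row or column meets at most one rectangle per ancestor. □

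**Lemma 3.** *Let $X$ be tame and $R\ge1$. There is a partition of locality $R(\log(2n)/\varepsilon)^{O(1)}$ such that every part satisfies (4) and is of one of three types:*

- *low: $X\le e^{-R}$ throughout;*
- *high: $X\ge e^R$ throughout;*
- *flat: $\max X\le e^\varepsilon\min X$.*

*Proof.* Start from (4) with error $\varepsilon/4$, and apply Lemma 2 on each part with $\theta=\pm(R+1)$. Parts above both thresholds are high, and parts at or below both are low.

On a remaining part, $|p_u+q_v|\le R+1$ for *all* its rows and columns. Hence $p$ and $q$ each vary by at most $2R+2$. Divide the rows into $O(R/\varepsilon)$ groups on which $p$ varies by at most $\varepsilon/4$, and likewise the columns. On a product of two groups, $\log X$ varies by at most $\varepsilon$. □

**Lemma 4.** *If $X,Y$ are tame and $|\rho|\le1$, then the entrywise expressions $XY$, $X^\rho$, $X+Y$ and $\log(1+X)$ are tame.*

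*Proof.* Powers are immediate, and products follow by common refinement.

Apply Lemma 3 to $X$ with $R=1/\varepsilon$, so that $e^{-R}\le\varepsilon$. Within a factor $e^\varepsilon$, the matrix $1+X$ equals 1 on low parts, $X$ on high parts, and a constant on flat parts. So $1+X$ is tame, and hence so is $X+Y=X(1+Y/X)$.

Use the same partition for $\log(1+X)$. On a low part, it lies between $X/(1+\varepsilon)$ and $X$. On a flat part, it varies by a factor of at most $e^\varepsilon$, by concavity. On a high part, it is at least 2 and differs from $p_u+q_v$ by at most $2\varepsilon$. So $p_u+q_v$ is positive there and approximates it within a factor $1\pm\varepsilon$. With minima taken over this part, $\mu=\min p+\min q$ is positive, and

$$p_u+q_v=(p_u-\min p+\mu/2)+(q_v-\min q+\mu/2).$$

This is a sum of two positive rank-one matrices, so it is tame with an absolute constant. Subdivide each high part accordingly. □

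**Lemma 5.** *If $0<\tau\le\nu$, then for any source intervals $x_u$ and target intervals $y_v$, the matrix $f=-\log F(x_u,y_v)$ is tame with an absolute constant.*

*Proof.* Rescale so that $\nu=1$ and $\tau\le1$, and write $\mathrm{sp}=\mathrm{sp}_1$. The matrices

$$X_1=e^{(y_v^+-x_u^+)/\tau},\qquad X_2=e^{(x_u^--y_v^-)/\tau}$$

have rank one, and $\ell$ depends only on the column. By Lemma 4, the following are tame:

$$\Delta=\tau\log(1+X_1)+\tau\log(1+X_2),\qquad Y=\Delta\,\frac{\mathrm{sp}'(\ell)}{\mathrm{sp}(\ell)},$$

$$F=\frac{\log\big(1+e^\ell(1+X_1)^{-\tau}(1+X_2)^{-\tau}\big)}{\mathrm{sp}(\ell)}.$$

The exponents $-\tau$ are the only place where $\tau\le\nu$ is used. Note that $0<F<1$.

The function $\mathrm{sp}$ is convex. It is also log-concave, since $\mathrm{sp}''\,\mathrm{sp}\le(\mathrm{sp}')^2$ reduces to $\log(1+e^z)\le e^z$. The two tangent inequalities at $\ell$ give

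$$1-Y\le F\le e^{-Y}. \tag{5}$$

We claim that $1-F$ is tame. Apply Lemma 3 to $Y$ with error $\varepsilon$ and $R=1/\varepsilon$. On each part, either $Y\le\varepsilon$ throughout or $Y\ge\varepsilon/2$ throughout.

In the first case, (5) gives $(1-\varepsilon/2)Y\le1-F\le Y$. Thus $1-F$ satisfies (4) with error $2\varepsilon$.

In the second case, (5) gives $1-F\ge\varepsilon/4$. Refine by applying Lemma 3 to $F$ with error $\varepsilon^2$ and $R=\varepsilon^{-2}$. Since $F<1$, no part is high, and $F$ varies additively by at most $\varepsilon^2$ on each part. Hence $1-F$ varies by a factor of at most $1+4\varepsilon$.

This proves the claim. Lemma 4 now shows that $f=\log\big(1+(1-F)/F\big)$ is tame. □

*Proof of Theorem 1.* Suppose first that $\tau>0$ and all codes are positive. The energy $X_i$ of dimension $i$ is the entrywise product of $f_i$ and a positive rank-one matrix, so it is tame. Apply Lemma 3 with error $\varepsilon^2/2$ and $R=\log(2d/\varepsilon)$. The resulting partition is $\tilde O(1)$-local.

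Give each part $Q$ the weight $w_Q=\min(1/\varepsilon,\min_QX_i)$. For each of the three types,

$$(1-\varepsilon^2/2)\min(X_i,1/\varepsilon)-\frac\varepsilon{2d}\ \le\ w_Q\ \le\ X_i\qquad\text{on }Q. \tag{6}$$

Use one coordinate for each part of each of the $d$ partitions. Set $a_u(Q)=1$ if row $u$ meets $Q$, set $b_v(Q)=w_Q$ if column $v$ meets $Q$, and let all other entries be zero. These vectors are $\tilde O(d)$-sparse, and $S(u,v)$ is the sum of the weights of the $d$ parts containing $(u,v)$. Summing (6) and using $\sum_i\min(X_i,1/\varepsilon)\ge\min(\mathrm E,1/\varepsilon)$ gives (1).

For the remaining cases, at most $ns$ coordinates are needed, so the sparse models allowed in the theorem form a compact set. The conclusion therefore passes to entrywise limits of energies in $[0,\infty]$. First let codes tend to zero at positive temperatures. Then let $\tau\downarrow0$, taking $\nu=\tau$ along the way if the desired $\nu$ is zero. □

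## B The Temperature Assumption

*Proof of Proposition 1.* For $\tau=1$ and $\nu=0$, we have $F>0$ exactly when

$$(e^{-x^+}+e^{-y^+})(e^{x^-}+e^{y^-})<1.$$

Take as sources the points $(a,b)\in[q]\times[2q^2]$. Take as targets a disjoint set of vertices, the lines with slope and intercept $(m,k)\in[q]\times[q^2]$. For small $\eta>0$, set

$$e^{-x^+}=\tfrac12+\eta a,\qquad e^{x^-}=\tfrac12-\eta a+\eta^2(a^2+2b+1),$$

$$e^{-y^+}=\tfrac12+\eta m,\qquad e^{y^-}=\tfrac12-\eta m+\eta^2(m^2-2k).$$

All intervals have positive length, and the product above is $1+\eta^2\big(2(b-am-k)+1\big)+O_q(\eta^3)$. So for small $\eta$, the energy is infinite exactly when the point is on or above the line. Choose positive codes so small that all finite energies are below $1/n$.

If $s\le n$, the argument of Corollary 3 gives an $s$-local rectangle cover of exactly these point–line pairs. We count incidences, as in [12]. Within a rectangle $A'\times B'$, every incidence lies on the convex upper envelope of the lines of $B'$. Each line touches that envelope in an interval, and a point on two lines is an endpoint of both intervals. So the rectangle contains at most $|A'|+2|B'|$ incidences.

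There are $q^4$ incidences in total, which gives $q^4\le4sq^3$. Since $n=3q^3$, the claim follows. □

## C Hardness for Per-Vertex Codes

*Proof of Theorem 7.* Set

$$\gamma=\delta/32,\quad p=n^{-1/2-\gamma},\quad J=\lceil p^{-2}\rceil,\quad t=\lceil9/\delta\rceil,\quad\theta=1-2^{-1/t},\quad\varepsilon=\theta^2/100.$$

Then $d=\lceil n^{1/2+2\gamma}\rceil$. Suppose the learner exists. Take $n$ large and even, and split $\mathcal V$ into halves $A,B$.

**An ideal run.** Given a set $K_1=K$, draw sets $K_2,\dots,K_J$, each containing every vertex independently with probability $p$. Let $N(u,v)$ count the sets containing both $u$ and $v$. Draw uniform pairs from $A\times B$ and label them 1 with probability $g=\theta\mathbf 1[N=0]$. Randomly permute the names within $A$ and within $B$, run the learner, and undo the permutations. Call the resulting probabilities $h(u,v)$.

Suppose $K$ is random like the other sets. With probability $1-o(1)$, every vertex belongs to $O(1/p)$ sets. In that event, the energy $\log(1/\theta)+wN$ is $O(1/p)$-sparse. Letting $w\to\infty$ and applying Theorem 2, we see that $g$ is a limit of hard VBC-Box probabilities in dimension $O(p^{-1}\log^2n)\le d$. These models can be taken tied, because $A$ and $B$ are disjoint.

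The optimal loss is then the loss of $g$ itself, and the learner's excess loss is its mean Kullback–Leibler divergence from $g$. Pinsker's inequality and symmetry give, for every fixed pair $(u,v)\in A\times B$,

$$\mathbb E(h-g)^2\le\varepsilon/2+o(1)\le\varepsilon.$$

**The run responds to $K$.** Let $\lambda=Jp^2$, which tends to 1. Then $\mathbb EN=\lambda$, $\operatorname{Var}N\le\lambda$, and

$$\mathbb E[g(N-\lambda)]=-\lambda\theta(1-p^2)^J\to-\theta/e.$$

By Cauchy–Schwarz, $\mathbb E[h(N-\lambda)]\le-\theta/e+\theta/10+o(1)\le-\theta/4$. The $J$ sets are exchangeable in the run, so

$$\mathbb E[h(N-\lambda)]=\lambda\big(\mathbb E[h\mid u,v\in K]-\mathbb Eh\big).$$

Also, $\mathbb Eh$ is within $2p$ of $\mathbb E[h\mid u,v\notin K]$. Therefore

$$\mathbb E[h\mid u,v\notin K]-\mathbb E[h\mid u,v\in K]\ge\theta/5. \tag{7}$$

Because of the random permutations, the mean of $h(u,v)$ given $K$ depends only on $\kappa=(|K\cap A|,|K\cap B|)$ and on which of $u,v$ lie in $K$. Write $\mu_0(\kappa)$ for this mean when neither does, and $\mu_2(\kappa)$ when both do. Both kinds of pair exist with probability $1-o(1)$, and we set undefined means to zero.

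Since $np\to\infty$, conditioning on the membership of $u$ and $v$ changes the law of $\kappa$ by $o(1)$ in total variation. So (7) gives $\mathbb E[\mu_0-\mu_2]\ge\theta/6$. As $\mu_0-\mu_2\le1$, it follows that

$$\Pr_K[\mu_0-\mu_2\ge\theta/12]\ge\theta/12. \tag{8}$$

**The test.** Average $\lceil\log^2n\rceil$ runs that share $K$ and are otherwise independent. By Hoeffding's inequality, with probability $1-o(1)$ every averaged entry on $A\times B$ is within $\theta/100$ of its mean given $K$. Accept if two of these entries differ by more than $\theta/24$.

If $K=\emptyset$, all the means are equal, and the test accepts with probability $o(1)$. For random $K$, (8) shows that it accepts with probability at least $\theta/12-o(1)$.

**Simulating the runs.** We are given only the graph, in which $K$ is the planted set, or is empty in the null case. We use edge cloning, as in [7]. For each pair in $A\times B$, create $t$ bits. If the pair is an edge, make them all zero. Otherwise, draw independent Bernoulli$(\theta)$ bits conditioned on not all being zero. Since $(1-\theta)^t=\frac12$, given $K$ these bits are independent Bernoulli$(\theta)$ on pairs not inside $K$, and zero on pairs inside $K$.

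The $j$th time a pair is drawn, counting across all runs, use its $j$th bit as the label. Replace the label by zero if one of the current $K_2,\dots,K_J$ contains the pair. This reproduces the ideal runs unless some pair is drawn more than $t$ times.

The total number of draws is $nd^{2-\delta}\,\mathrm{polylog}(n)\le n^{2-\delta/4}$. The exceptional event therefore has probability at most $n^2(4n^{-\delta/4})^{t+1}=o(1)$. We have built a polynomial-time test with constant advantage, contradicting the hypothesis. □

## D Hardness for Global Codes

*Proof of Theorem 8.* Let the sources $u\in A$ carry sets $Q_u\subseteq[r]$, and let a disjoint set of targets $v\in B$ carry strings $z_v\in\{0,1\}^r$. Call $(u,v)$ *disjoint* if $z_v$ vanishes on $Q_u$.

In dimension $i\le r$, give $u$ the interval $[0,1]$ if $i\in Q_u$ and $[0,2]$ otherwise. Give $v$ the interval $[0,2]$ if $z_v(i)=1$ and $[0,1]$ otherwise. The energy is $\log2$ when $i\in Q_u$ and $z_v(i)=1$, and zero otherwise.

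Add two dimensions with constant energies $\log2$ and $\log(10/9)$ on $A\times B$. The first code selects only the former, and the second selects all other dimensions. This model has $d=r+2$. It assigns probability $0.9$ to disjoint pairs and $\frac12$ to the other pairs in $A\times B$.

(a) Use all sets and all strings. From a vector model with error $\varepsilon_0$, an affine change gives a matrix within $\frac13$ entrywise of the disjointness matrix, increasing the rank by at most one. Every such matrix has rank $2^{\Omega(\sqrt r)}$ [19, 21].

(b) Suppose a learner exists for an integer $c\ge1$. Take $t$ from the hypothesis with $a=4c$, and set $N=r^{4c}$ and $\varepsilon=2^{-t}/6$. Use the $N$ input sets as sources. Create $N$ targets. A uniformly chosen target $v^*$ stands for the unknown secret, and we draw independent uniform secrets for the others.

Consider the distribution of a uniform pair $(u,v)\in A\times B$ with a fresh noisy XOR label of $(Q_u,z_v)$. Averaged over the instance, a fraction $2^{-t}$ of pairs are disjoint, and these have label 1 with probability $0.9$. With $H$ the binary entropy in nats, the model above has average loss

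$$\log2-2^{-t}\big(\log2-H(0.1)\big)\le\log2-2\varepsilon.$$

The learner's expected loss is thus at most $\log2-\varepsilon$. Clipping its predictions to $[0.1,0.9]$ does not increase this, because the true probabilities lie in that interval.

We can generate the samples for every target other than $v^*$. For $v^*$, we use the input labels. That target receives $r^c\,\mathrm{polylog}(r)=o(\sqrt N)$ samples in expectation. Draw one further uniform source $u^*$ for testing. With probability $1-o(1)$, all these sources are distinct, so the input labels serve as fresh labels.

In the planted case, the ideal sample is independent of the choice of $v^*$. So the expected loss on the input label at $(u^*,v^*)$ is at most $\log2-\varepsilon+o(1)$. In the null case, that label is an independent fair coin, and the expected loss is at least $\log2-o(1)$. The clipped loss lies in $[0,\log10]$. Accepting with probability equal to the loss divided by $\log10$ gives constant advantage, contradicting the hypothesis. □
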